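\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\X}{\mathcal X}
\newcommand{\K}{\mathcal K}
\newcommand{\W}{\mathcal W}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp time dependence in the Gaussian approximation\\ of trained single layer neural networks}
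\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how long a shallow network trained by gradient flow stays close, in quadratic Wasserstein distance, to its infinite-width Gaussian process. For bounded smooth activations, Mosig Garc\'ia, Agazzi and Trevisan bounded the squared distance at width $n_1$ and time $t$ by $O(n_1^{-1}\log n_1+(1+t^8)n_1^{-r/4})$, and left open whether a bound uniform in time holds. Under their assumptions we prove the bound $O(n_1^{-1}+te^{-cn_1})$, with $n_1^{-2}$ in place of $n_1^{-1}$ when the limiting variance is bounded below. The second term cannot be dropped: for the logistic sigmoid and two training points, the distance can tend to infinity with $t$ at every width. Over the class of activations, both the power of $t$ and the exponential order of its coefficient are optimal. For ReLU, leaky ReLU and bounded piecewise linear activations, by contrast, the squared distance is $O(n_1^{-1})$ uniformly over $t\in[0,\infty]$, and this rate is attained for ReLU.
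\end{abstract}

\section{Introduction}

A wide neural network with Gaussian weights is approximately a Gaussian process \cite{Neal,Matthews}. In the neural tangent kernel (NTK) scaling this remains true during training: the outputs follow an almost linear equation, and at each time $t$ they converge in law to an explicit Gaussian process $G_t$ as the width grows \cite{Jacot,Lee}.

The process $G_t$ is used to predict the mean and variance of an ensemble of trained networks. Justifying this requires convergence in a metric that controls moments, such as the quadratic Wasserstein distance $\W_2$. The usual NTK estimates do not suffice. They hold for all times, but only outside a rare set of initializations, and on that set the output may grow without bound.

Mosig Garc\'ia, Agazzi and Trevisan \cite{MAT} took this set into account. They consider one hidden layer of sufficiently large width $n_1$, and an activation that is bounded and Lipschitz together with its derivative. For fixed data, a test point $x$ and a parameter $r\ge5$, their main theorem gives
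\begin{equation}\label{eq:MAT}
\W_2^2(f_t(x),G_t(x))=O\Big(\frac{\log n_1}{n_1}+\frac{1+t^8}{n_1^{r/4}}\Big).
\end{equation}
This covers times polynomial in the width. They leave open whether the bound can be made uniform in time and whether $t^8$ is sharp. They also conjecture that the result extends to ReLU, and suggest that the rate in $n_1$ can be improved.

\subsection{Our contributions}

We answer these four questions. Under the assumptions of \cite{MAT}, Theorem~\ref{thm:smooth} gives
\begin{equation}\label{eq:intro}
\W_2^2(f_t(x),G_t(x))=O\Big(\frac1{n_1^2}+t\,e^{-cn_1}\Big)
\end{equation}
when the variance of $G_t(x)$ is bounded below. Without that condition the first term is $1/n_1$. The approximation therefore lasts for a time exponential in the width.

In general it lasts no longer. Theorem~\ref{thm:lower} shows that for the logistic sigmoid the distance can diverge as $t\to\infty$ at every width, so no bound uniform in time exists under the assumptions of \cite{MAT}. It also shows that, over their class of activations, the factor $t$ in \eqref{eq:intro} cannot be replaced by a smaller power, nor $e^{-cn_1}$ by a superexponentially small coefficient.

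For ReLU more is true than was conjectured. Theorem~\ref{thm:pl} gives
\[
\sup_{0\le t\le\infty}\W_2^2(f_t(x),G_t(x))=O(1/n_1),
\]
and covers also leaky ReLU, hard tanh and hard sigmoid. By Proposition~\ref{prop:relu}, for ReLU the order $1/n_1$ can be attained at every positive time.

\subsection{Related work}

At initialization, Basteri and Trevisan \cite{BT} obtained $\W_2=O(n_1^{-1/2})$ by coupling Gaussian vectors through square roots of their covariances, and we use their coupling. The rate $n_1^{-1}$ was obtained in various metrics by Favaro et al.\ \cite{Favaro}, Trevisan \cite{Trevisan}, and Celli and Peccati \cite{CP}. From \cite{CP} we take the idea of bounding the relative entropy of a conditionally Gaussian law and applying Talagrand's inequality. General architectures are treated in \cite{AMT}.

For trained networks, the closest result besides \cite{MAT} is due to Mosig Garc\'ia \cite{Mosig}. It bounds the $L^p$ error by $O(\sqrt{\log N/N})$, at minimal width $N$, for a fixed number of gradient descent steps. It allows general architectures but excludes ReLU. That paper also shows that, at a fixed learning rate, the error can be of order one after about $\log_2N$ steps. For the flow studied here, Theorem~\ref{thm:smooth} rules out any such failure before exponential time. Finite-width corrections during training are studied in \cite{DG,HY,Carvalho}. In particular, \cite{DG,HY} found that for sufficiently smooth activations the NTK moves by only about $1/n_1$. We prove the version that we need with one Lipschitz derivative.

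On the typical event we use the continuity argument of lazy training \cite{Du,COB,BMR}, together with the count of neurons near a kink from \cite{Du}. The split of the Wasserstein distance into a typical and a rare event follows \cite{MAT}.

On the rare event the problem is the global behaviour of the flow. For piecewise linear activations we use \L ojasiewicz's method of bounding length by a gradient inequality \cite{Loj,Kurdyka}, and the conservation law of \cite{DHL}. Local gradient inequalities for ReLU networks appear in \cite{EJRW}, where they give convergence of non-divergent trajectories. We need an inequality valid along the whole trajectory, with constants polynomial in the width. For smooth activations, divergence of the parameters is a known phenomenon \cite{GJL,Kranz}. Our lower bound requires in addition a growth rate for the prediction and a lower bound on its probability at each width.

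\subsection{Structure of the paper}

Section~\ref{sec:notation} fixes the model. Section~\ref{sec:main} states the upper bounds and outlines their proofs, Section~\ref{sec:examples} gives the matching examples, and Section~\ref{sec:discussion} lists what remains open. Complete proofs are in the appendices. They do not use the results of \cite{MAT}.

\section{Notation}\label{sec:notation}

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\xi\|_p=(\E|\xi|^p)^{1/p}$. The distance $\W_p(\xi,\xi')$ is the infimum of $\|\xi-\xi'\|_p$ over couplings. The orthogonal projection onto a subspace $V$ is $P_V$. Positive constants $C,c$ may change from line to line. They depend on the activation, the data, the test point and any parameter shown as a subscript, and never on $n_1$ or $t$.

\subsection{The network and its limiting kernels}

The training inputs are $\X=(x_1,\dots,x_n)$ in $\R^{n_0}$, with labels $y\in\R^n$. The test point is $x=x_0$. Put $\eta=n_1^{-1/2}$ and $\bar x_i=x_i/\sqrt{n_0}$. The network is
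\[
f(x;\theta)=\eta\sum_{j=1}^{n_1}a_j\Phi(w_j\cdot\bar x),\qquad
\theta=(\vt_j)_{j\le n_1},\quad \vt_j=(a_j,w_j)\in\R\times\R^{n_0}.
\]
Hidden biases are included by appending a constant coordinate to the inputs. With $w$ standard Gaussian in $\R^{n_0}$, set
\begin{align*}
\K(x_i,x_l)&=\E[\Phi(w\cdot\bar x_i)\Phi(w\cdot\bar x_l)],\\
k_\infty(x_i,x_l)&=\K(x_i,x_l)+(\bar x_i\cdot\bar x_l)\,\E[\Phi'(w\cdot\bar x_i)\Phi'(w\cdot\bar x_l)],
\end{align*}
the last term being zero if an input vanishes. We regard kernels as symmetric matrices indexed by $0\le i,l\le n$, with blocks such as $k_\infty(\X,\X)$ and $k_\infty(\X,x)$. Let $G\sim\mathcal N(0,\K)$.

\subsection{Training and the Gaussian process at time $t$}

Every activation below is Lipschitz and has finitely many kinks (points of non-differentiability), and $\Phi'$ is Lipschitz on each of the open intervals into which the kinks divide $\R$. We call such a $\Phi$ \emph{admissible}. Let $\partial\Phi(z)$ be the closed interval between the one-sided derivatives at $z$. Write $f_t=f(\cdot\,;\theta_t)$ and $r_t=y-f_t(\X)$.

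\begin{defn}
A \emph{gradient flow} of the loss $\frac12|r_t|^2$ is a locally absolutely continuous curve $(\theta_t)_{t\ge0}$ such that, for almost every $t$,
\begin{equation}\label{eq:flow}
\dot a_j=\eta\sum_{i=1}^nr_{t,i}\,\Phi(w_j\cdot\bar x_i),\qquad
\dot w_j=\eta\,a_j\sum_{i=1}^nr_{t,i}\,g_{ij}\,\bar x_i,
\end{equation}
for some measurable functions $g_{ij}(t)\in\partial\Phi(w_j(t)\cdot\bar x_i)$.
\end{defn}

Let $g_{0j}$ be the right derivative of $\Phi$ at $w_j\cdot\bar x_0$. The empirical NTK at a finite time $t$ is
\[
k_t(x_i,x_l)=\frac1{n_1}\sum_j\Big[\Phi(w_j\cdot\bar x_i)\Phi(w_j\cdot\bar x_l)+a_j^2g_{ij}g_{lj}\,\bar x_i\cdot\bar x_l\Big].
\]
An absolutely continuous function has derivative zero almost everywhere on each level set. Hence the chain rule holds with any choice of the $g_{ij}$, and for almost every $t$,
\begin{equation}\label{eq:dyn}
\dot r_t=-k_t(\X,\X)r_t,\qquad \frac d{dt}f_t(x)=k_t(x,\X)r_t,\qquad \frac d{dt}|r_t|^2=-2|\dot\theta_t|^2 .
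\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:energy}
|\theta_t-\theta_0|\le\sqrt{t/2}\;|r_0| .
\end{equation}
Without kinks, \eqref{eq:flow} is the ordinary gradient flow and has a unique solution. With kinks, it is a differential inclusion whose right side is upper semicontinuous with compact convex values. Solutions then exist \cite{Filippov} and are global by \eqref{eq:energy}, but need not be unique. Our results hold for every measurable choice of solution, with the same constants.

For a symmetric matrix $k$ with $k(\X,\X)$ positive definite and $t\in[0,\infty]$, put
\[
\beta_t(k)=I_t(k(\X,\X))\,k(\X,x)\in\R^n,\qquad I_t(B)=\int_0^te^{-sB}\,ds .
\]
The linearized network and the limiting process \cite{Lee} are
\[
f_t^\lin(x)=f_0(x)+\beta_t(k_0)\cdot r_0,\qquad
G_t(x)=G(x)+\beta_t(k_\infty)\cdot(y-G(\X)).
\]
Thus $G_t(x)$ is Gaussian with mean $\mu_t=\beta_t(k_\infty)\cdot y$ and variance $\Sigma_t=\ell_t(k_\infty)^\top\K\,\ell_t(k_\infty)$, where $\ell_t(k)=(1,-\beta_t(k))\in\R^{n+1}$.

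\section{Assumptions and main results}\label{sec:main}

The first two assumptions are in force throughout. The last two are alternatives.

\begin{ass}\label{ass:init}
The coordinates of $\theta_0$ are independent standard Gaussian variables.
\end{ass}
\begin{ass}\label{ass:pd}
The smallest eigenvalue $\lambda$ of $k_\infty(\X,\X)$ is positive.
\end{ass}
\begin{ass}[Smooth case]\label{ass:smooth}
Both $\Phi$ and $\Phi'$ are bounded Lipschitz functions.
\end{ass}
\begin{ass}[Piecewise linear case]\label{ass:pl}
$\Phi$ is continuous and piecewise affine with finitely many kinks, and is either bounded or positively homogeneous of degree one.
\end{ass}

Assumptions~\ref{ass:init}--\ref{ass:smooth} are those of \cite{MAT}. Their additional lower bound on the width is absorbed in our constants.

\begin{thm}\label{thm:smooth}
Under Assumptions~\ref{ass:init}, \ref{ass:pd} and~\ref{ass:smooth}, for every test point $x$ there are $C,c>0$ such that, for all $n_1\ge1$ and $t\ge0$,
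\begin{equation}\label{eq:main1}
\W_2^2(f_t(x),G_t(x))\le C\Big(\frac1{n_1}+t\,e^{-cn_1}\Big).
\end{equation}
Moreover, for every $\nu>0$ there is $C_\nu$ such that, whenever $\Sigma_t\ge\nu$,
\begin{equation}\label{eq:main2}
\W_2^2(f_t(x),G_t(x))\le C_\nu\Big(\frac1{n_1^2}+t\,e^{-cn_1}\Big).
\end{equation}
\end{thm}

\begin{rem}
Since $|\ell_t|\ge1$, we have $\Sigma_t\ge\lambda_{\min}(\K)$. So \eqref{eq:main2} holds for all $t$ if $\K$ is positive definite on $(x,\X)$. The term $n_1^{-2}$ is needed already at $t=0$ (compare \cite{Favaro}). Indeed, let $v=n_1^{-1}\sum_j\Phi(w_j(0)\cdot\bar x)^2$, which is bounded. By strong convexity,
\[
\W_2(f_0(x),G(x))\ge\E\cos f_0(x)-\E\cos G(x)=\E e^{-v/2}-e^{-\E v/2}\ge c\operatorname{Var}v .
\]
The right side is of order $1/n_1$ unless $\Phi(w\cdot\bar x)^2$ is constant.
\end{rem}

\begin{thm}\label{thm:pl}
Under Assumptions~\ref{ass:init}, \ref{ass:pd} and~\ref{ass:pl}, the limit $f_\infty(x)=\lim_{t\to\infty}f_t(x)$ exists for every test point $x$. There is a coupling of the network with $G$ such that, for all $p\ge1$ and $n_1\ge1$,
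\[
\Big\|\sup_{0\le t\le\infty}|f_t(x)-G_t(x)|\Big\|_p\le\frac{C_p}{\sqrt{n_1}} .
\]
In particular, $\sup_{0\le t\le\infty}\W_2^2(f_t(x),G_t(x))\le C/n_1$.
\end{thm}

\subsection{Sketch of proof of Theorems~\ref{thm:smooth} and~\ref{thm:pl}}

The good event of \cite{MAT} bounds the largest weight by a multiple of $\sqrt{\log n_1}$, so it fails with polynomially small probability. We define the good event through averages over neurons only, and it then fails with exponentially small probability.

\begin{prop}\label{prop:good}
Let $\Phi$ be admissible. There are an event $S$ with $\PP(S^c)\le Ce^{-cn_1}$ and a coupling of the network with $G$ such that, for all $p\ge1$,
\[
\Big\|\one_S\sup_{t\ge0}|f_t(x)-G_t(x)|\Big\|_p\le C_p\,\eta .
\]
\end{prop}

For bounded $\Phi$, the estimate \eqref{eq:energy} shows that $f_t(x)$ grows at most like $\sqrt t$ on $S^c$. This gives \eqref{eq:main1}. For \eqref{eq:main2} we use the symmetry of the outer weights to show that the kernel moves by $O(1/n_1)$. We then resample the at most $n+1$ directions of the outer weights that determine the initial outputs. The result is a conditionally Gaussian approximation $Y$ of $f_t(x)$.

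\begin{prop}\label{prop:second}
Let Assumption~\ref{ass:smooth} hold and $\Sigma_t\ge\nu$. On an extension of the probability space there is a random variable $Y$ with $\|Y\|_4\le C$ and
\[
\|\one_S(f_t(x)-Y)\|_2+\W_2(Y,G_t(x))\le C_\nu\,\eta^2 .
\]
\end{prop}

Because $\PP(S^c)$ is exponentially small, Theorem~\ref{thm:pl} follows from any bound on the trajectory that is uniform in time and polynomial in $n_1$ and $|\theta_0|$. The next statement is deterministic and uses neither Assumption~\ref{ass:init} nor Assumption~\ref{ass:pd}.

\begin{prop}\label{prop:length}
Under Assumption~\ref{ass:pl}, every gradient flow satisfies
\[
\int_0^\infty|\dot\theta_t|\,dt\le C\,n_1^{\,n+2}(1+|\theta_0|)^{2n+8}.
\]
\end{prop}

Its proof associates with each neuron one of finitely many subspaces of $\R^n$, and sorts the neurons by $|a_j|$. The resulting chain of sums of subspaces can jump at most $n$ times. This yields a gradient inequality whose exponent does not depend on the width.

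\section{Examples showing sharpness}\label{sec:examples}

\subsection{Example 1: the distance diverges in time for the sigmoid}

Let $\sigma(z)=1/(1+e^{-z})$. As in the first experiment of \cite{MAT}, we train on two points of the real line.

\begin{thm}\label{thm:lower}
Fix $\kappa>1$ and take $n_0=1$, $\X=(1,\kappa)$, $y=(1,-1)$ and $x=0$. Let $\Phi$ satisfy Assumption~\ref{ass:smooth} and agree with $\sigma$ on $(-\infty,0]$; for instance, $\Phi=\sigma$. Then $\K$ is positive definite and Assumption~\ref{ass:pd} holds.
\begin{enumerate}
\item[(a)] For all $n_1\ge2$ and $t\ge0$,
\[
\W_2(f_t(x),G_t(x))\ge\W_1(f_t(x),G_t(x))\ge e^{-Cn_1\log n_1}\,t^{1/(1+\kappa)}-C .
\]
\item[(b)] If in addition $\Phi$ vanishes on $[1,\infty)$, the same holds with $e^{-Cn_1}$ in place of $e^{-Cn_1\log n_1}$.
\end{enumerate}
\end{thm}

\begin{rem}
The exponent $2/(1+\kappa)$ obtained for $\W_2^2$ is arbitrarily close to $1$. So for no $\gamma<1$ does a bound $\W_2^2\le C(n_1)(1+t^\gamma)$ hold for all data, even for $\Phi=\sigma$ and whatever the dependence on the width. In case (b), the distance is $O(1/n_1)$ for all $t\le e^{c'n_1}$ by Theorem~\ref{thm:smooth}, and exceeds $1$ for all $t\ge e^{C'n_1}$. So the coefficient $e^{-cn_1}$ in Theorem~\ref{thm:smooth} is optimal up to the value of $c$.
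\end{rem}

\subsection{Example 2: the rate for ReLU}

For ReLU the symmetry behind \eqref{eq:main2} is broken. With one training point, an active neuron can switch off, but an inactive one cannot switch on. This shifts the mean of the output by order $n_1^{-1/2}$.

\begin{prop}\label{prop:relu}
Let $\Phi(z)=\max(z,0)$, $n_0=2$, $n=1$, $\bar x_1=(1,0)$, $y=1$ and $\bar x=(0,1)$. Then $\K$ is positive definite and, for every $t\in(0,\infty]$,
\[
\lim_{n_1\to\infty}\sqrt{n_1}\,\big(\E f_t(x)-\mu_t\big)=\frac{J(t)}{4\pi^2}\,\E\big[\xi|\xi|\big]>0,
\]
where $\xi\sim\mathcal N(1,\frac12)$, $J(t)=1-2te^{-t}-e^{-2t}$ and $J(\infty)=1$. Hence $\W_2^2(f_t(x),G_t(x))$ has exact order $1/n_1$.
\end{prop}

\section{Discussion}\label{sec:discussion}

Wasserstein convergence holds uniformly in time for ReLU and for the hard sigmoid, and can fail to do so for the logistic sigmoid. The failure comes from rare initializations on which the weights move arbitrarily far, so that the network leaves the kernel regime. This supports the interpretation proposed in \cite{MAT}. The following points remain open.
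\begin{enumerate}
\item For $\Phi=\sigma$ in Example 1, we only place the time at which the approximation fails between $e^{cn_1}$ and $e^{Cn_1\log n_1}$. We have not characterized the smooth activations and data sets for which it never fails.
\item Components of $w_j$ orthogonal to all inputs play no role, so our constants depend on the inputs only through $(\bar x_i\cdot\bar x_l)_{i,l}$ and not otherwise on $n_0$. Unlike \cite{MAT}, we do not display their dependence on $\lambda$. We also do not claim uniformity in $x$.
\item For any admissible activation, such as softplus or GELU, Proposition~\ref{prop:good}, the estimate \eqref{eq:energy} and the bound $|f(x;\theta)|\le C(1+|\theta|)^2$ give $\W_2^2\le C(n_1^{-1}+t^2e^{-cn_1})$. We do not know whether $t^2$ is sharp in this larger class.
\item Our proof of Proposition~\ref{prop:length} is specific to one hidden layer. We do not know whether Theorem~\ref{thm:pl} holds for deep ReLU networks.
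\end{enumerate}

\appendix

\section{Auxiliary results}\label{ap:aux}

The lemmas of this appendix are proved in Appendix~\ref{ap:auxproofs}. We use three classical facts. In the first two, $\bar\xi$ is the average of $n_1$ independent copies of $\xi$.
\begin{itemize}
\item \emph{Bernstein's inequality.} If $\xi$ has a subexponential tail and $\eps>0$ is fixed, then $\PP(|\bar\xi-\E\xi|>\eps)\le Ce^{-cn_1}$.
\item \emph{The Marcinkiewicz--Zygmund inequality.} For $p\ge2$,
\begin{equation}\label{eq:MZ}
\|\bar\xi-\E\xi\|_p\le C_p\,\eta\,\|\xi\|_p .
\end{equation}
\item \emph{Kolmogorov's criterion.} Let $X$ be a continuous process on $\{v\in\R^n:|v|\le\rho\}$ with $X(0)=0$ and $\|X(v)-X(v')\|_p\le L|v-v'|$ for some $p>n$. Then $\|\sup|X|\|_p\le C_pL\rho$.
\end{itemize}

Define
\[
b_j=1+|\vt_j(0)|,\qquad R=\frac{2|r_0|}{\lambda},\qquad
\hat\K(x_i,x_l)=\frac1{n_1}\sum_j\Phi(w_j(0)\cdot\bar x_i)\Phi(w_j(0)\cdot\bar x_l).
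\]
For admissible $\Phi$, the quantities $k_0$, $\hat\K$ and $\eta f_0(x_i)$ are averages of i.i.d.\ terms bounded by $Cb_j^2$. Their means are $k_\infty$, $\K$ and $0$. Bernstein's inequality applies to them, and \eqref{eq:MZ} gives
\begin{equation}\label{eq:init}
\|k_0-k_\infty\|_p+\|\hat\K-\K\|_p\le C_p\eta,\qquad \|f_0(x_i)\|_p+\|R\|_p\le C_p .
\end{equation}

\begin{lem}\label{lem:beta}
On the ball $\{k:|k-k_\infty|\le\lambda/2\}$ of symmetric matrices, $\beta_t$ and its first two derivatives are bounded uniformly in $t\in[0,\infty]$. In particular $\|\sup_t|G_t(x)|\|_p\le C_p$.
\end{lem}

\begin{lem}\label{lem:random}
Let $F\ge0$ be a random nondecreasing function on $[0,\infty)$, not necessarily independent of $R$. If $\|F(l)\|_{2p}\le Al^2$ for all integers $l\ge1$, then $\|F(R)\|_p\le C_pA$.
\end{lem}

\begin{lem}\label{lem:lazy}
Let $\Phi$ be admissible. There is an event $S$, determined by $\theta_0$, with $\PP(S^c)\le Ce^{-cn_1}$ and the following properties. On $S$ we have $|k_0-k_\infty|\le\lambda/4$, $\eta R\le1$ and, for all $t$ and $j$,
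\[
\int_0^\infty|r_s|\,ds\le R,\qquad |\vt_j(t)-\vt_j(0)|\le C\eta Rb_j,\qquad |f_t(x)-f^\lin_t(x)|\le CRD,
\]
where $D=\operatorname{ess\,sup}_{s\ge0}|k_s-k_0|$. Moreover, for all $p\ge1$,
\begin{equation}\label{eq:linp}
\Big\|\one_S\sup_{t\ge0}|f_t(x)-f_t^\lin(x)|\Big\|_p\le C_p\eta .
\end{equation}
\end{lem}

\begin{lem}\label{lem:sym}
Let $H:\R^{n_0}\to\R$ and $\zeta:\R^{n_0}\to\R^{n_0}$ be $L$-Lipschitz, with $|\zeta|\le L$, and let $w$ be standard Gaussian. Then $M(\tau)=\E H(w+\tau\zeta(w))$ satisfies $|M(\tau)+M(-\tau)-2M(0)|\le C_L\tau^2$ for all $\tau\in\R$.
\end{lem}

\begin{lem}\label{lem:mix}
Let $\xi=(\xi_1,\xi_2)$ be random with $|\xi|\le\frac12$, and let $Z\sim\mathcal N(0,1)$ be independent of $\xi$. Then
\[
\W_2\big(\xi_1+\sqrt{1+\xi_2}\,Z,\;Z\big)\le C\big(|\E\xi|+\E|\xi|^2\big).
\]
\end{lem}

\section{Proof of Theorems~\ref{thm:smooth} and~\ref{thm:pl}}

\begin{proof}[Proof of Proposition~\ref{prop:good}]
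Take $S$ from Lemma~\ref{lem:lazy}. Given the inner weights, the vector $f_0=(f_0(x_i))_{i=0}^n$ has law $\mathcal N(0,\hat\K)$. After enlarging the probability space we can write $f_0=\hat\K^{1/2}Z$, with $Z$ standard Gaussian and independent of $\hat\K$. Set $G=\K^{1/2}Z$.

If $\K v=0$, then $\E[v^\top\hat\K v]=0$, so $\hat\K v=0$ almost surely. We may therefore restrict both matrices to the range of $\K$, where $\K\succeq\lambda_+I$ for some $\lambda_+>0$. The matrix $X=\hat\K^{1/2}-\K^{1/2}$ satisfies $\hat\K-\K=\hat\K^{1/2}X+X\K^{1/2}$. Taking the inner product with $X$ gives $\sqrt{\lambda_+}\,|X|\le|\hat\K-\K|$. By \eqref{eq:init}, $\|f_0-G\|_p\le C_p\eta$.

On $S$, Lemma~\ref{lem:beta} gives
\[
\sup_t|f_t^\lin(x)-G_t(x)|\le C|f_0-G|+C|k_0-k_\infty|\,|r_0| .
\]
The $L^p$ norm of the right side is at most $C_p\eta$. Adding \eqref{eq:linp} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
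By Cauchy--Schwarz and \eqref{eq:energy},
\[
|f_t(x)|\le\sup|\Phi|\cdot|\theta_t|\le C\big(|\theta_0|+\sqrt t\,|r_0|\big).
\]
Thus $\|f_t(x)\|_4^2\le C(n_1+t)$ and, after decreasing $c$,
\begin{equation}\label{eq:bad}
\|\one_{S^c}f_t(x)\|_2^2\le\PP(S^c)^{1/2}\|f_t(x)\|_4^2\le C(1+t)e^{-cn_1}.
\end{equation}
In the same way $\|\one_{S^c}G_t(x)\|_2^2\le Ce^{-cn_1}$. With Proposition~\ref{prop:good}, this proves \eqref{eq:main1}. For \eqref{eq:main2}, take $Y$ from Proposition~\ref{prop:second} and write
\[
\W_2(f_t(x),G_t(x))\le\|\one_S(f_t(x)-Y)\|_2+\W_2(Y,G_t(x))+\|\one_{S^c}Y\|_2+\|\one_{S^c}f_t(x)\|_2 .
\]
The first three terms are at most $C_\nu\eta^2$, and the last is bounded by \eqref{eq:bad}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pl}]
By Proposition~\ref{prop:length}, $\theta_t$ converges, so $f_\infty(x)$ exists. Since $|f(x;\theta)|\le C(1+|\theta|)^2$ and $\|\theta_0\|_q\le C_q\sqrt{n_1}$ for every $q$, the same proposition gives $\|\sup_t|f_t(x)|\|_{2p}\le C_pn_1^{C}$. Hence
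\[
\Big\|\one_{S^c}\sup_t|f_t(x)-G_t(x)|\Big\|_p\le C_p\,n_1^{C}\,\PP(S^c)^{1/(2p)}\le C_p\eta .
\]
Proposition~\ref{prop:good} bounds the contribution of $S$.
\end{proof}

\section{Proof of Proposition~\ref{prop:second}}

In this appendix, parameters written without a time argument are taken at time $0$.

\paragraph{Step 1: the kernel moves by $O(\eta^2)$.}
Fix an entry of the kernel. It has the form $n_1^{-1}\sum_jh(\vt_j(t))$, where $h(a,w)=h_1(w)+a^2h_2(w)$ with $h_1,h_2$ bounded and Lipschitz. The flow reads $\dot\vt_j(t)=\eta\,\mathsf V(\vt_j(t))r_t$, where for $v\in\R^n$
\[
\mathsf V(a,w)v=\Big(\sum_iv_i\Phi(w\cdot\bar x_i),\ a\sum_iv_i\Phi'(w\cdot\bar x_i)\bar x_i\Big).
\]
On the centred ball of radius $Cb_j$, the maps $\mathsf V$ and $h$ have Lipschitz constants at most $Cb_j$ and $Cb_j^2$. Let $u_t=\int_0^tr_s\,ds$. On $S$, Lemma~\ref{lem:lazy} gives $|u_t|\le R$ and
\[
|\vt_j(t)-\vt_j-\eta\mathsf V(\vt_j)u_t|\le\eta\int_0^t|\mathsf V(\vt_j(s))-\mathsf V(\vt_j)|\,|r_s|\,ds\le C\eta^2R^2b_j^2 .
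\]
Since $\eta R\le1$, both $\vt_j(t)$ and $\vt_j+\eta\mathsf V(\vt_j)u_t$ lie in such a ball. So the chosen entry of $k_t-k_0$ differs from $\Gamma(\eta u_t)$ by at most $C\eta^2R^2\,n_1^{-1}\sum_jb_j^4$, where
\[
\Gamma(v)=\frac1{n_1}\sum_j\big[h(\vt_j+\mathsf V(\vt_j)v)-h(\vt_j)\big],\qquad|v|\le1 .
\]

The $j$-th summand of $\Gamma$ is $Cb_j^3$-Lipschitz in $v$. By \eqref{eq:MZ} and Kolmogorov's criterion, for $\rho\le1$,
\[
\Big\|\sup_{|v|\le\rho}|\Gamma(v)-\E\Gamma(v)|\Big\|_p\le C_p\,\eta\rho .
\]
To bound the mean, put $s=|v|$ and write $\mathsf V(a,w)v=s\,(\alpha(w),a\zeta(w))$. The functions $\alpha$ and $\zeta$ are bounded and Lipschitz, uniformly in the direction of $v$. Then
\[
h\big(a+s\alpha(w),\,w+sa\zeta(w)\big)=h\big(a,\,w+sa\zeta(w)\big)+2sa\,\alpha(w)h_2(w)+O\big(s^2(1+a^2)\big).
\]
The middle term has mean zero. For the first, condition on $|a|$, average over the sign of $a$, and apply Lemma~\ref{lem:sym} to $h_1$ and $h_2$ with $\tau=s|a|$. This shows that its mean is $\E h(a,w)+O(s^2)$. Hence $|\E\Gamma(v)|\le C|v|^2$.

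It follows that $F(l)=\sup\{|\Gamma(v)|:|v|\le\min(1,\eta l)\}$ satisfies $\|F(l)\|_{2p}\le C_p\eta^2l^2$ for $l\ge1$. Lemma~\ref{lem:random} now gives $\|\one_SD\|_p\le C_p\eta^2$, and by Lemma~\ref{lem:lazy},
\begin{equation}\label{eq:lin2}
\|\one_S(f_t(x)-f_t^\lin(x))\|_2\le C\eta^2 .
\end{equation}

\paragraph{Step 2: decoupling the kernel from the initial outputs.}
Write $a=(a_j)_j$ and $\mathbf w=(w_j)_j$. Let $\Pi$ be the orthogonal projection of $\R^{n_1}$ onto the span of the vectors $(\Phi(w_j\cdot\bar x_i))_j$, $0\le i\le n$. With $\tilde a$ an independent standard Gaussian vector, put
\[
a'=(I-\Pi)a+\Pi\tilde a,
\]
and let $k'$ be the empirical NTK at the parameters $(a',\mathbf w)$. Given $\mathbf w$, the vector $a'$ is standard Gaussian and independent of $\Pi a$, and $f_0$ is a function of $\Pi a$. So $k'$ has the law of $k_0$, and $f_0\sim\mathcal N(0,\hat\K)$ given $(a',\mathbf w)$.

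Each entry of $k_0-k'$ equals $\eta^2(a-a')^\top\Lambda(a+a')$ for a diagonal matrix $\Lambda=\Lambda(\mathbf w)$ with bounded entries. Given $\mathbf w$, the vectors $a-a'$ and $a+a'$ are jointly Gaussian and uncorrelated, hence independent. Their covariances are $2\Pi$ and $4I-2\Pi$. Given also $a-a'$, the entry is therefore a centred Gaussian with variance at most $C\eta^4|a-a'|^2$. Since $\Pi$ has rank at most $n+1$,
\begin{equation}\label{eq:resample}
\|k_0-k'\|_p\le C_p\eta^2 .
\end{equation}

Let $S'=\{|k'-k_\infty|\le\eps,\ |\hat\K-\K|\le\eps\}$, where $\eps=\eps_\nu\le\lambda/2$ is chosen below. Then $\PP(S'^c)\le Ce^{-c_\nu n_1}$. Define $Y=f_0(x)+\beta_t(k')\cdot r_0$ on $S'$. Off $S'$, let $Y$ be an independent copy of $G_t(x)$. Lemma~\ref{lem:beta} gives $\|Y\|_4\le C$. By \eqref{eq:lin2}, \eqref{eq:resample} and Lemma~\ref{lem:beta}, $\|\one_{S\cap S'}(f_t(x)-Y)\|_2\le C\eta^2$. The contribution of $S\setminus S'$ is exponentially small by H\"older's inequality, since $\|\one_Sf_t(x)\|_4\le C$ by Proposition~\ref{prop:good}. This proves the bound on $\|\one_S(f_t(x)-Y)\|_2$.

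\paragraph{Step 3: the law of $Y$.}
Given $(a',\mathbf w)$, the variable $(Y-\mu_t)/\sqrt{\Sigma_t}$ has law $\mathcal N(\xi_1,1+\xi_2)$, where $\xi=\one_{S'}\Xi(k',\hat\K)$ and
\[
\Xi(k,K)=\Big(\frac{\beta_t(k)\cdot y-\mu_t}{\sqrt{\Sigma_t}},\ \frac{\ell_t(k)^\top K\ell_t(k)}{\Sigma_t}-1\Big).
\]
The map $\Xi$ vanishes at $(k_\infty,\K)$. By Lemma~\ref{lem:beta}, its first two derivatives are bounded by $C_\nu$ when both arguments are within $\lambda/2$ of that point. Choose $\eps$ so that $|\xi|\le\frac12$.

The pair $X=(k'-k_\infty,\hat\K-\K)$ is centred and $\E|X|^2\le C\eta^2$. In particular $\E[\one_{S'}X]=-\E[\one_{S'^c}X]$ is exponentially small. Taylor's formula gives $|\E\xi|+\E|\xi|^2\le C_\nu\eta^2$. Since $\Sigma_t\le C$, Lemma~\ref{lem:mix} yields $\W_2(Y,G_t(x))\le C_\nu\eta^2$. \qed

\section{Proof of Proposition~\ref{prop:length}}

Put $M=1+|\theta_0|$ and $\phi(w)=(\Phi(w\cdot\bar x_i))_{i=1}^n$. Along the flow,
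\begin{equation}\label{eq:phi}
|\phi(w_j)|\le CM(1+|a_j|).
\end{equation}
This is clear for bounded $\Phi$. For homogeneous $\Phi$ we have $gz=\Phi(z)$ for all $g\in\partial\Phi(z)$, so $w_j\cdot\dot w_j=a_j\dot a_j$. Then $|w_j|^2-a_j^2$ is constant, and $|w_j|\le M+|a_j|$.

In Steps 1--3 we fix a time at which \eqref{eq:flow} holds, and write $r=r_t$ and $\eps=|\dot\theta_t|$.

\paragraph{Step 1: a finite family of subspaces.}
The \emph{pattern} of $w$ records, for each $1\le i\le n$, the kink or the open interval of affinity of $\Phi$ that contains $w\cdot\bar x_i$. There are finitely many patterns. For a pattern $F$, let $T_F$ be the space of vectors orthogonal to every $\bar x_i$ that $F$ places at a kink. For $v\in T_F$ put $A_Fv=(g_i\,v\cdot\bar x_i)_{i=1}^n$. Here $g_i$ is the slope prescribed by $F$, and its value at a kink is irrelevant. Let $U_F=A_F(T_F)$.

If $w$ and $w'$ have pattern $F$, then $w-w'\in T_F$ and $\phi(w)-\phi(w')=A_F(w-w')$. So there is a vector $c_F\perp U_F$ with $\phi(w)\in c_F+U_F$ for all such $w$. Put $V_F=U_F+\R c_F$, and let $\mathcal V$ be the finite family of all sums of the spaces $V_F$, including $\{0\}$. It does not depend on $n_1$.

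Let $w_j$ have pattern $F=F_j$. By \eqref{eq:flow},
\[
\dot w_j\cdot v=\eta a_j\ip r{A_Fv}\quad(v\in T_F),\qquad
\dot a_j=\eta\ip r{c_F}+\eta\ip{P_{U_F}r}{\phi(w_j)} .
\]
If $a_j\ne0$, the first identity gives $|P_{U_F}r|\le C\eps/(\eta|a_j|)$. The second and \eqref{eq:phi} then bound $\ip r{c_F}$, and we obtain
\begin{equation}\label{eq:proj}
|P_{V_{F_j}}r|\le\frac{CM\sqrt{n_1}\,\eps}{\min(1,|a_j|)} .
\end{equation}

\paragraph{Step 2: large and small neurons.}
For $0<\tau\le1$ define
\[
V_\tau=\sum_{|a_j|>\tau}V_{F_j}\in\mathcal V,\qquad P_\tau=P_{V_\tau},\qquad s_\tau=\eta\sum_{|a_j|\le\tau}a_j\phi(w_j).
\]
For a suitable $B=CM\sqrt{n_1}\ge1$,
\begin{equation}\label{eq:three}
|P_\tau r|\le B\eps/\tau,\qquad|s_\tau|\le B\tau,\qquad|\ip r{s_\tau}|\le B\eps\tau .
\end{equation}
For the first bound, let $\mathcal F$ be any nonempty set of patterns. Then $\max_{F\in\mathcal F}|P_{V_F}\cdot|$ is a norm on $\sum_{F\in\mathcal F}V_F$. There are finitely many such sets, so these norms are uniformly equivalent to the Euclidean norm, and \eqref{eq:proj} applies. The second bound follows from \eqref{eq:phi}. The third follows from $\ip r{s_\tau}=\sum_{|a_j|\le\tau}a_j\dot a_j$.

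Put $y_\tau=(I-P_\tau)y$. Since $y-r-s_\tau\in V_\tau$,
\begin{equation}\label{eq:ident}
r-y_\tau=P_\tau r-(I-P_\tau)s_\tau,\qquad\text{so}\qquad|r-y_\tau|\le B(\eps/\tau+\tau).
\end{equation}
Each $y_\tau$ lies in the finite set $\mathcal Y=\{(I-P_V)y:V\in\mathcal V\}$. Let $\alpha\in(0,1]$ be a lower bound for the distance between distinct points of $\mathcal Y$, and let $\mathcal L=\{|z|^2:z\in\mathcal Y\}$.

\paragraph{Step 3: a gradient inequality.}
Let $\delta=1/(2n+4)$ and $\eps_0=(\alpha/(5B))^{1/\delta}$. We claim that
\begin{equation}\label{eq:loj}
\dist(|r|^2,\mathcal L)\le6B^2\eps^{1+\delta}\qquad\text{if }0<\eps\le\eps_0 .
\end{equation}
For $\tau\in[\eps^{3/4},\eps^\delta]$, \eqref{eq:ident} gives $|r-y_\tau|\le2B\eps^\delta<\alpha/2$. So $y_\tau$ takes a single value $y_*$ on this interval. Let $e=r-y_*$. The choice $\tau=\eps^{1/2}$ gives $|e|\le2B\eps^{1/2}$. We bound the two terms of
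\[
|r|^2-|y_*|^2=\ip{y_*}e+\ip re
\]
using different values of $\tau$.

First take $\tau=\eps^{3/4}$. Since $y_*\perp V_\tau$, \eqref{eq:ident} and \eqref{eq:three} give
\[
|\ip{y_*}e|=|\ip{y_*}{s_\tau}|\le|\ip r{s_\tau}|+|e|\,|s_\tau|\le B\eps^{7/4}+2B^2\eps^{5/4}.
\]

Next let $\tau_l=\eps^{l\delta}$ for $1\le l\le n+2$, so that $\tau_{n+2}=\eps^{1/2}$. The $n+2$ subspaces $V_{\tau_l}$ of $\R^n$ are nested. Hence $V_{\tau_l}=V_{\tau_{l+1}}$ for some $l\le n+1$. Take $\tau=\tau_{l+1}$. Then $|P_\tau r|=|P_{\tau_l}r|\le B\eps^{1-l\delta}$, whereas $|s_\tau|\le B\eps^{(l+1)\delta}$. By \eqref{eq:ident},
\[
|\ip re|\le|P_\tau r|^2+|P_\tau r|\,|s_\tau|+|\ip r{s_\tau}|\le B^2\eps^{1+2\delta}+B^2\eps^{1+\delta}+B\eps^{1+2\delta}.
\]
Adding the two bounds proves \eqref{eq:loj}.

\paragraph{Step 4: integration.}
Put $\omega(u)=\eps_0^{-1}+\big(6B^2/\dist(u,\mathcal L)\big)^{1/(1+\delta)}$. By \eqref{eq:loj}, $|\dot\theta_t|^{-1}\le\omega(|r_t|^2)$ for almost every $t$ with $\dot\theta_t\ne0$. For such $t$, \eqref{eq:dyn} gives $|\dot\theta_t|\le-\frac12\omega(|r_t|^2)\frac d{dt}|r_t|^2$. The function $|r_t|^2$ is monotone and locally absolutely continuous, so we may change variables:
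\[
\int_0^\infty|\dot\theta_t|\,dt\le\frac12\int_0^{|r_0|^2}\omega(u)\,du\le CB^{2n+4}(1+|r_0|^2).
\]
The last step uses that $\mathcal L$ is finite and $1/(1+\delta)<1$. Finally $|r_0|\le CM^2$. \qed

\section{Proof of Theorem~\ref{thm:lower} and Proposition~\ref{prop:relu}}

\subsection{Proof of Theorem~\ref{thm:lower}}

The functions $1$, $\sigma(w)$ and $\sigma(\kappa w)$ have different orders as $w\to-\infty$, so they are linearly independent on $(-\infty,0]$. Hence $\K$ and $k_\infty\succeq\K$ are positive definite.

We construct an event on which all outer weights stay positive forever. The network then cannot fit the label $-1$. It reduces $f_t(\kappa)$ relative to $f_t(1)$ by sending inner weights to $-\infty$ and outer weights to $+\infty$, and this makes $f_t(0)$ diverge. In Steps 1--3, constants depend only on $\kappa$, and not on the parameter $A_0$ below.

\paragraph{Step 1: the event.}
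For $w\le0$ put
\[
\chi(w)=\frac{\sigma(\kappa w)}{\sigma(w)},\qquad\psi(w)=\frac{\kappa\sigma'(\kappa w)}{\sigma'(w)},\qquad\text{so that}\qquad
\frac{\psi(w)}{\chi(w)}=\kappa\,\frac{1+e^w}{1+e^{\kappa w}}\in[\kappa,2\kappa].
\]
The function $\psi$ is increasing, since $(\log\psi)'(w)=\kappa(1-2\sigma(\kappa w))-(1-2\sigma(w))>0$ for $w<0$. It tends to $0$ at $-\infty$. Fix $W\ge2$ with $\psi(-W)\le\frac13$.

Let $A_0$ be large, depending on $\kappa$. In case (a) set $m=n_1$ and $A=A_0\sqrt{\log n_1}$. In case (b) set $m=1$ and $A=A_0\sqrt{n_1}$. Let $E$ be the event that, at time $0$,
\[
a_j\in[A,A+1],\quad w_j\in[-W-1,-W]\quad(j\le m),\qquad a_j>0,\quad w_j>1\quad(j>m).
\]
Then $\PP(E)\ge\exp(-CmA^2-Cn_1)$. We work on $E$. Neurons with $j>m$ occur only in case (b). They never move and do not contribute to $f_t(\X)$. From now on $i,j\le m$.

Put $q=1+f_t(\kappa)$ and $\rho=(1-f_t(1))/q$. While all $w_j<0$ and $a_j>0$, we have $q\ge1$, and \eqref{eq:flow} reads
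\begin{equation}\label{eq:sig}
\dot a_j=\eta q\,\sigma(w_j)\big(\rho-\chi(w_j)\big),\qquad
\dot w_j=\eta q\,a_j\sigma'(w_j)\big(\rho-\psi(w_j)\big).
\end{equation}
When all $w_j\le-1$, define
\[
h_j=\big(\tfrac12a_j^2-w_j-e^{w_j}\big)^{1/2}\ge\frac{a_j}{\sqrt2},\qquad w_*=\max_{j\le m}w_j,\qquad N=\eta\sum_{j\le m}h_j .
\]
Let $T$ be the first time at which one of the inequalities
\begin{equation}\label{eq:region}
w_*<-1,\qquad a_j>h_j\ \text{ for all }j\le m,\qquad\rho<\psi(w_*)
\end{equation}
fails. For large $A_0$ they hold at time $0$. The second holds because $A^2>2(W+1)$. The third holds because $f_0(1)\ge\eta mA\,\sigma(-W-1)>1$, so that $\rho<0$. Thus $T>0$.

\paragraph{Step 2: estimates on $[0,T)$.}
For almost every $t$ we have $\dot w_*=\dot w_J$, where $J$ is any index attaining the maximum. By \eqref{eq:sig} and \eqref{eq:region}, $w_*$ is nonincreasing, so $w_*\le-W$.

Since $(1+e^w)\sigma'(w)=\sigma(w)$, the terms containing $\rho$ cancel in the derivative of $h_j^2$:
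\[
2h_j\dot h_j=a_j\dot a_j-(1+e^{w_j})\dot w_j=\eta q\,a_j\,\sigma(\kappa w_j)\Big(\frac{\psi(w_j)}{\chi(w_j)}-1\Big).
\]
As $h_j<a_j\le\sqrt2h_j$, this gives
\begin{equation}\label{eq:h}
c\,\eta q\,e^{\kappa w_j}\le\dot h_j\le C\eta q\,e^{\kappa w_j}.
\end{equation}
In particular $h_j$ increases, and $h_j\ge A/\sqrt2\ge1$.

From $\rho<\frac13$ and $f_t(\kappa)\le f_t(1)$ we get $f_t(1)>\frac12$. On the other hand $f_t(1)\le\sqrt2Ne^{w_*}$. Hence
\begin{equation}\label{eq:top}
e^{-w_*}\le3N .
\end{equation}

Next we compare each inner weight with the largest one. We have $e^{-w}\sigma'(w)=(1+e^w)^{-2}\in[\frac14,1]$, $\psi(w_j)\le\psi(w_*)$ and $a_J\ge1$. So for almost every $t$,
\[
\frac d{dt}e^{-w_j}\le\eta q\,a_j\big(\psi(w_*)-\rho\big)\le4a_j\frac d{dt}e^{-w_*}\le6h_j\frac d{dt}e^{-w_*}.
\]
Both $h_j$ and $e^{-w_*}$ are nondecreasing, and $e^{-w_j(0)}\le3e^{-w_*(0)}$. Integrating,
\begin{equation}\label{eq:compare}
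e^{-w_j}\le9h_je^{-w_*}.
\end{equation}

By \eqref{eq:h} and \eqref{eq:compare}, $\dot h_i\le C\eta q\,e^{\kappa w_*}\le Ch_j^\kappa\dot h_j$ for all $i,j$. Since $h_i(0)\le A+1\le2h_j(0)$, integration gives $h_i\le Ch_j^{1+\kappa}$. Thus $N\le C\sqrt{n_1}\,h_j^{1+\kappa}$. Inserting this into \eqref{eq:top} and \eqref{eq:compare},
\[
-w_j\le C+\tfrac12\log n_1+(2+\kappa)\log h_j\le\tfrac14h_j^2 .
\]
The last inequality holds for large $A_0$, because $h_j^2\ge\frac12A_0^2\log n_1$ and $n_1\ge2$. Therefore
\begin{equation}\label{eq:margin}
a_j^2=2(h_j^2+w_j+e^{w_j})\ge\tfrac32h_j^2 .
\end{equation}

\paragraph{Step 3: $T=\infty$.}
Suppose that $T<\infty$. By $w_*\le-W$ and \eqref{eq:margin}, the first two conditions in \eqref{eq:region} still hold at $T$. So $\rho=\psi(w_*)>0$ at time $T$.

Then $\rho\ge\psi(w_j)>\chi(w_j)$, and \eqref{eq:sig} gives $\dot a_j>0$ and $\dot w_j\ge0$ for every $j$. Thus $f_t(1)$ and $f_t(\kappa)$ have positive derivatives at $T$, and $\dot\rho(T)<0$. Every index $J$ attaining the maximum at $T$ has $\dot w_J(T)=0$, so $w_*$ has derivative $0$ at $T$. The function $\psi(w_*)-\rho$ therefore vanishes at $T$ with positive derivative. It is then negative just before $T$, contradicting \eqref{eq:region}.

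\paragraph{Step 4: growth.}
By \eqref{eq:h} and \eqref{eq:top}, $\dot N\ge c\eta^2e^{\kappa w_*}\ge c\eta^2N^{-\kappa}$ for all $t$. All outer weights are positive and $\Phi(0)=\frac12$. Hence, on $E$,
\[
f_t(0)\ge\tfrac12N\ge c\,(t/n_1)^{1/(1+\kappa)} .
\]
By Lemma~\ref{lem:beta},
\[
\W_1(f_t(0),G_t(0))\ge\E|f_t(0)|-\E|G_t(0)|\ge c\,\PP(E)\,(t/n_1)^{1/(1+\kappa)}-C .
\]
Finally, $mA^2$ equals $A_0^2n_1\log n_1$ in case (a) and $A_0^2n_1$ in case (b). \qed

\subsection{Proof of Proposition~\ref{prop:relu}}

Here $\K$ has diagonal entries $\frac12$ and off-diagonal entries $\frac1{2\pi}$. Also $k_\infty(x_1,x_1)=1$ and $k_\infty(x,x_1)=\frac1{2\pi}$. Write $w_j=(z_j,z_j')$. Parameters without a time argument are taken at time $0$.

\paragraph{Step 1: solving for the neurons.}
The coordinates $z_j'$ do not move. Almost surely $r_0\ne0$, and $r_t$ keeps its sign by \eqref{eq:dyn}. So $u_t=\int_0^tr_s\,ds$ is strictly monotone. A neuron with $z_j<0$ never moves. If $z_j>0$, then with $v=\eta u_t$,
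\[
a_j(t)=a_j\cosh v+z_j\sinh v,\qquad z_j(t)=z_j\cosh v+a_j\sinh v
\]
until $z_j(t)$ reaches $0$. At that moment $z_j=-a_j\tanh v$ and $a_j(t)=a_j/\cosh v$, so $a_j(t)r_t<0$. While this sign persists we have $\dot z_j(t)\le0$, and $\dot z_j(t)=0$ whenever $z_j(t)<0$. Hence $z_j(t)$ stays at $0$ and $a_j(t)$ is constant. The neuron is thus frozen forever, and \eqref{eq:flow} forces $g_{1j}=0$ almost everywhere.

Let $e_j(v)=\one\{0<z_j\le-a_j\tanh v\}$. For almost every $t$ we have $k_t(x_1,x_1)=K_1(u_t)$ and $k_t(x,x_1)=K_0(u_t)$, where, with $v=\eta u$,
\begin{align*}
K_1(u)&=\frac1{n_1}\sum_{z_j>0}\big[(a_j^2+z_j^2)\cosh2v+2a_jz_j\sinh2v\big](1-e_j(v)),\\
K_0(u)&=\frac1{n_1}\sum_{z_j>0}\Phi(z_j')\,(z_j\cosh v+a_j\sinh v)\,(1-e_j(v)).
\end{align*}

\paragraph{Step 2: the drift of the kernel.}
We claim that, in probability and uniformly for $u$ in bounded sets,
\begin{equation}\label{eq:drift}
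\eta^{-1}\big(K_1(u)-K_1(0)\big)\to-\frac{|u|}\pi,\qquad\eta^{-1}\big(K_0(u)-K_0(0)\big)\to0 .
\end{equation}
The terms without $e_j$ contribute nothing to the limits. Indeed $\cosh v-1=O(\eta^2)$, and the factors $\sinh v$ and $\sinh2v$, both $O(\eta)$, multiply centred averages.

When $e_j(v)=1$ we have $z_j\le|a_jv|$, so the bracket in $K_1$ equals $a_j^2(1+O(\eta^2))$. The variable $\eta\sum_ja_j^2e_j(\eta u)$ has variance $O(\eta)$, and its mean tends to
\[
\frac{|u|}{\sqrt{2\pi}}\cdot\frac12\,\E|a_1|^3=\frac{|u|}\pi .
\]
The terms with $e_j$ in $\eta^{-1}K_0$ are bounded by $Cn_1^{-1}\sum_j|a_jz_j'|e_j(\eta u)$, which has mean $O(\eta)$. Both sums are monotone in $|u|$ on each half-line and have continuous limits, so the convergence is locally uniform. This proves \eqref{eq:drift}.

\paragraph{Step 3: the mean of the output.}
On $S$ we have $|u_t|\le R$ for all $t$, and $R$ is bounded in probability. By \eqref{eq:dyn} and \eqref{eq:drift}, with errors in probability and uniform in $t$,
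\begin{align*}
\dot u_t&=r_0-\int_0^{u_t}K_1(u)\,du=r_0-K_1(0)u_t+\frac\eta{2\pi}u_t|u_t|+o(\eta),\\
f_t(x)&=f_0(x)+\int_0^{u_t}K_0(u)\,du=f_0(x)+K_0(0)u_t+o(\eta).
\end{align*}
Here $K_1(0)\to1$ and $K_0(0)\to\frac1{2\pi}$. Duhamel's formula first gives $u_t=(1-e^{-t})r_0+o(1)$, and then
\[
u_t=I_t(K_1(0))\,r_0+\frac\eta{2\pi}\,r_0|r_0|\int_0^te^{-(t-s)}(1-e^{-s})^2ds+o(\eta).
\]
The integral equals $J(t)$, which is therefore positive. Consequently, for each $t\in(0,\infty]$,
\[
\eta^{-1}\one_S\big(f_t(x)-f_t^\lin(x)\big)-\frac{J(t)}{4\pi^2}\,r_0|r_0|\to0
\]
in probability. The left side is bounded in $L^2$ by \eqref{eq:init} and \eqref{eq:linp}, so its mean also tends to $0$. Moreover $\E[r_0|r_0|]\to\E[\xi|\xi|]>0$.

Let $S_0=\{|k_0-k_\infty|\le\lambda/4\}\supset S$. Changing the signs of all outer weights preserves $k_0$ and the law of $\theta_0$, and changes the sign of $f_0$. Hence
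\[
\E[\one_{S_0}f_t^\lin(x)]=\E[\one_{S_0}\beta_t(k_0)]=\mu_t+O(\eta^2),
\]
by Taylor's formula, Lemma~\ref{lem:beta} and $\E k_0=k_\infty$. Replacing $S_0$ by $S$ causes an exponentially small error. Also $\E[\one_{S^c}f_t(x)]$ is exponentially small, as in the proof of Theorem~\ref{thm:pl}. This proves the stated limit. The last assertion follows from $\W_2\ge|\E f_t(x)-\mu_t|$ and Theorem~\ref{thm:pl}. \qed

\section{Proofs of the auxiliary results}\label{ap:auxproofs}

\begin{proof}[Proof of Lemma~\ref{lem:beta}]
On the ball, $B=k(\X,\X)\succeq\frac\lambda2I$. By Duhamel's formula, the $l$-th derivative of $B\mapsto e^{-sB}$ has norm at most $Cs^le^{-\lambda s/2}$ for $l\le2$. These bounds are integrable on $[0,\infty)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:random}]
We have $F(R)\le\sum_{l\ge1}F(l)\one\{R\ge l-1\}$. By H\"older's inequality,
\[
\|F(R)\|_p\le A\sum_{l\ge1}l^2\,\PP(R\ge l-1)^{1/(2p)} .
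\]
The series is bounded uniformly in $n_1$, by \eqref{eq:init} and Markov's inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lazy}]
Put $v_t=\eta\int_0^t|r_s|\,ds$ and $\Delta_j(t)=|\vt_j(t)-\vt_j(0)|$. By \eqref{eq:flow}, $|\dot\vt_j|\le C\eta|r_t|(b_j+\Delta_j)$. Gr\"onwall's inequality gives
\begin{equation}\label{eq:move}
\Delta_j(t)\le C_1v_tb_j\qquad\text{as long as }v_t\le1 .
\end{equation}

Let $d_j$ be the distance from $w_j(0)$ to the union of the hyperplanes $\{w:w\cdot\bar x_i=z\}$, where $z$ is a kink, $0\le i\le n$ and $x_i\ne0$. Set $d_j=\infty$ if there are none. For $x_i\ne0$,
\[
|g_{ij}(t)-g_{ij}(0)|\le C\min(1,\Delta_j(t))+C\,\one\{d_j\le\Delta_j(t)\}.
\]
For $x_i=0$ the numbers $g_{ij}$ do not affect the kernel. While $v_t\le1$, both $a_j^2$ and the products $\Phi(w_j\cdot\bar x_i)\Phi(w_j\cdot\bar x_l)$ have changed by at most $Cv_tb_j^2$. So for almost every such $t$,
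\begin{equation}\label{eq:Q}
|k_t-k_0|\le C_2Q(v_t),\qquad
Q(v)=\frac1{n_1}\sum_jb_j^2\Big(\min(1,vb_j)+\one\{d_j\le C_1vb_j\}\Big).
\end{equation}
The function $Q$ is nondecreasing, and $Q(v)$ is an average of i.i.d.\ variables bounded by $2b_j^2$.

We claim that $\E Q(v)\le C_3v$ for all $v\ge0$. Only the indicator needs an argument, and we may assume $C_1v\le\frac12$. Consider one hyperplane $\{w\cdot e=z\}$ with $|e|=1$, and put $d=|w_j(0)\cdot e-z|$. Let $b'$ be $1+|z|$ plus the norm of the component of $\vt_j(0)$ orthogonal to $(0,e)$. Then $b_j\le b'+d$, the variables $b'$ and $d$ are independent, and $d$ has a bounded density. The inequality $d\le C_1vb_j$ forces $d\le2C_1vb'$ and $b_j\le2b'$. Hence $\E[b_j^2\one\{d\le C_1vb_j\}]\le Cv\,\E b'^3$. Summing over the hyperplanes proves the claim.

Fix $v_*\in(0,1]$ with $2C_2C_3v_*\le\lambda/4$, and define
\[
S=\big\{|k_0-k_\infty|\le\lambda/4,\quad Q(v_*)\le2C_3v_*,\quad\eta R\le v_*/2\big\}.
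\]
Apply Bernstein's inequality to $k_0$, $Q(v_*)$ and $\eta f_0(\X)$. Since $\eta|y|\to0$, this gives $\PP(S^c)\le Ce^{-cn_1}$ for large $n_1$, and hence for all $n_1$ after increasing $C$.

On $S$, as long as $v_t\le v_*$, \eqref{eq:Q} gives $k_t(\X,\X)\succeq\frac\lambda2I$. Therefore $|r_t|\le e^{-\lambda t/2}|r_0|$ and $v_t\le\eta R\le v_*/2$. By continuity $v_t$ never reaches $v_*$, so these bounds hold for all $t$. With \eqref{eq:move} they give the first two displayed estimates of the lemma. They also give $D\le C_2Q(\eta R)$.

Let $e_t=r_t-e^{-tk_0(\X,\X)}r_0$. Then $e_0=0$ and $\dot e_t=-k_0(\X,\X)e_t-(k_t-k_0)(\X,\X)r_t$, so $|e_t|\le Dte^{-\lambda t/2}|r_0|$. Hence
\[
|f_t(x)-f_t^\lin(x)|=\Big|\int_0^t\big[(k_s-k_0)(x,\X)r_s+k_0(x,\X)e_s\big]ds\Big|\le CRD\le CR\,Q(\eta R).
\]
By \eqref{eq:MZ}, $\|Q(\eta l)\|_p\le C_3\eta l+C_p\eta$ for every $p$. Lemma~\ref{lem:random} gives $\|Q(\eta R)\|_p\le C_p\eta$, and \eqref{eq:linp} follows from H\"older's inequality.
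\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sym}]
By mollification we may assume that $H$ is $C^1$ with $|\nabla H|\le L$. It suffices to prove $|M'(\tau)-M'(0)|\le C|\tau|$. Since $|M'|\le L^2$, we may assume $L|\tau|\le\frac12$. Then $T=\mathrm{id}+\tau\zeta$ is a bi-Lipschitz bijection of $\R^{n_0}$, with $\det DT>0$ and $|\det DT-1|\le C|\tau|$ almost everywhere.

Put $F=\nabla H\cdot\zeta$. Then $M'(0)=\E F(w)$ and
\[
M'(\tau)=\E[\nabla H(Tw)\cdot\zeta(w)]=\E F(Tw)+O(|\tau|).
\]
Let $\gamma$ be the standard Gaussian density. A change of variables gives $\E F(w)=\int F(Tw)\gamma(Tw)\det DT(w)\,dw$. Since $|Tw-w|\le L|\tau|$,
\[
|\E F(Tw)-\E F(w)|\le L^2\int|\gamma(w)-\gamma(Tw)\det DT(w)|\,dw\le C|\tau| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
Let $\gamma=\mathcal N(0,1)$, and let $q_\xi$ be the density of $\mathcal N(\xi_1,1+\xi_2)$ with respect to $\gamma$. For $|\xi|\le\frac12$, the function $q_\xi(z)$ and its first two derivatives in $\xi$ are bounded by $C(1+z^4)e^{z^2/6+|z|}$, which lies in $L^2(\gamma)$. The mixture has density $q=\E q_\xi$. Since $q_0=1$, Taylor's formula gives
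\[
\|q-1\|_{L^2(\gamma)}\le C\big(|\E\xi|+\E|\xi|^2\big).
\]
Talagrand's inequality \cite{Talagrand} states that $\W_2^2(q\gamma,\gamma)\le2\int q\log q\,d\gamma$. Since $\log q\le q-1$, the right side is at most $2\|q-1\|_{L^2(\gamma)}^2$.
\end{proof}

\end{document}
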